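# The A/B Testing Problem with Least Favorable Priors: A Phase Transition to Fat Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm chooses the size of an A/B test and then decides whether to adopt the idea it tested. Noise is Gaussian with known variance, costs are linear, and the sample size is a real number chosen in advance, possibly at random. The firm knows only that the idea is good with probability at most $\rho<1/2$, and it minimizes maximum regret. We show that the solution changes form at an explicit constant $\rho^*\approx0.104$. When $\rho\ge\rho^*$, the firm uses one sample size and the least favorable prior has two points. When $\rho<\rho^*$, every optimal strategy randomizes over infinitely many sample sizes, and every least favorable prior has a fat right tail with coefficient exactly 3. We find this tail up to asymptotic equivalence. The coefficient is the one known to separate lean from big experimentation. The constant $\rho^*$ also determines whether equal test sizes are asymptotically minimax for a firm that has many ideas, knows nothing about them, and can adopt a share $\rho$ of them.

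## 1 Introduction

How large an experiment should be depends on what the firm believes about its ideas. Azevedo, Mao, Montiel Olea and Velez (2021), henceforth AMOV, solve the problem for a Gaussian prior. Unless the prior mean is zero, the first observations are then nearly worthless, so a test should be sizable or not run at all. Azevedo et al. (2020) show that fat tails can overturn this advice. If mean quality is negative and the right tail decays like $x^{-\alpha}$, the marginal product of the first observation is zero for $\alpha>3$ and infinite for $\alpha<3$.

The advice therefore turns on the far tail of the prior, which is hard to estimate. For a firm with no prior, AMOV give the minimax regret solution: run one test of a fixed size and adopt the idea if the estimate is positive. However, their least favorable prior is symmetric about zero, so it displays neither increasing returns nor fat tails. It also makes half of all ideas good, while the win rates that Kohavi et al. (2022) collect from large online firms range from 8% to 33%.

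We give the firm one piece of information, an upper bound $\rho$ on the probability that an idea is good. We ask how the firm should experiment and which prior it should fear. There are three main results.

First, there is a critical success rate $\rho^*\approx0.104$ that does not depend on costs or noise. A single sample size is minimax if and only if $\rho\ge\rho^*$, and in that range the solution is explicit (propositions 1 and 2).

Second, for every $\rho<\rho^*$ the firm must randomize over infinitely many sample sizes, and every least favorable prior satisfies
$$\mathbb P(\Delta>x)\sim\frac{8c\sigma^2}{3}\cdot\frac{\log x}{x^3}\qquad(x\to\infty),$$
where $\Delta$ is quality, $c$ is the cost per user, and $\sigma^2$ is the noise variance (proposition 3). This is our central result. The model assumes nothing about tails, yet its worst case sits exactly on the boundary between lean and big experimentation. There is no intermediate range of $\rho$ in which two, or any finite number, of sample sizes suffice.

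Third, the same constant governs two problems that make no reference to a success rate. Any fixed-size test with one-sided significance level below about 13.4% is beaten by a lottery with a smaller expected sample and smaller worst-case losses from both kinds of error (proposition 4). And for a firm with many ideas and room to adopt a share $\rho$ of them, equal test sizes are asymptotically minimax if and only if $\rho\ge\rho^*$ (proposition 5).

Section 2 sets up the model, section 3 states the results, section 4 gives an example, and section 5 concludes. The appendix contains all proofs.

## 2 Model

### 2.1 The Model

An idea has quality $\Delta$, with realization $\delta$. An experiment with $n\in[0,\infty)$ users costs $cn$, where $c>0$, and yields a signal $\hat\Delta\sim\mathcal N(\delta,\sigma^2/n)$. A *test* is a sample size together with a rule for adopting the idea. A *strategy* $\mu$ is a lottery over tests. If $p_\mu(\delta)$ is the probability of adoption, regret is
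$$\ell_\mu(\delta)+c\,\mathbb E_\mu[n],\qquad\text{where }\ \ell_\mu(\delta):=\delta^+-\delta\,p_\mu(\delta).$$

The prior $G$ is only known to lie in $\mathcal G_\rho:=\{G:\mathbb P_G(\Delta>0)\le\rho\}$. The minimax regret is
$$V(\rho):=\inf_\mu\sup_{G\in\mathcal G_\rho}\Big\{\int\ell_\mu\,dG+c\,\mathbb E_\mu[n]\Big\}.$$
A prior is *least favorable* if it maximizes, over $\mathcal G_\rho$, the smallest average regret attainable against it. Let $V_1(\rho)$ be the minimax regret when the firm must use a single test.

For $\rho\ge1/2$, the class $\mathcal G_\rho$ contains the symmetric prior in AMOV's proposition 5, so their solution applies. We assume $0<\rho<1/2$ throughout.

### 2.2 Related Literature

Minimax regret sample sizes go back to Bross (1950) and Somerville (1954). The closest result to ours is AMOV's proposition 5. Like AMOV and Stoye (2009), we study a game against nature. Restricting nature to a class of priors is the $\Gamma$-minimax approach (Berger, 1985).

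Tetenov (2012) trades off the worst-case losses from the two kinds of error at a given sample size. The threshold in proposition 1 is a weighted-sum version of his. That a random sample size can improve on a fixed one is known for tests between two simple hypotheses (Cohen, 1958). The reason is the nonconcavity in the value of information studied by Radner and Stiglitz (1984). We also use the hill-shaped marginal value of information with two states, due to Keppo et al. (2008).

Other work on regret and experimental design includes Manski and Tetenov (2016) on trial size, Hu et al. (2024) on sampling from subgroups, Joo (2025) on selecting an arm, and Kawato and Sakaguchi (2026) on admissible sample sizes. Sudijono et al. (2024) study allocation across ideas, mainly with a known prior. In estimation theory, Casella and Strawderman (1981) find a threshold beyond which a two-point prior stops being least favorable. To our knowledge, neither the constant $\rho^*$ nor the cubic tail has appeared before.

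### 2.3 Notation and the Production Function

By the Neyman–Pearson lemma, it suffices to consider tests $(n,t)$ that adopt the idea when the t-statistic $\hat\Delta\sqrt n/\sigma$ exceeds $t$. The worst-case losses from wrongly rejecting and wrongly adopting are
$$A(\mu):=\sup_{\delta>0}\ell_\mu(\delta),\qquad B(\mu):=\sup_{\delta<0}\ell_\mu(\delta).$$

Given a prior, let $r(n)$ be the smallest average loss attainable with $n$ users, so that $r(0)=\min\{\mathbb E\Delta^+,\mathbb E\Delta^-\}$. When $r(0)$ is finite, the *production function* of AMOV is $f(n)=r(0)-r(n)$.

We write the Mills ratio and its negative derivative as
$$M(x):=\frac{\Phi(-x)}{\phi(x)}=\int_0^\infty e^{-xs-s^2/2}\,ds,\qquad D(x):=-M'(x)=1-xM(x).$$
Both are positive, strictly decreasing and convex, and both vanish at $+\infty$. The strictly log-concave function $x\mapsto x\Phi(t-x)$ on $(0,\infty)$ has a unique maximizer $a(t)$, which solves $a=M(a-t)$. Let
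$$q(t):=\Phi(t-a(t))=a(t)\,\phi(t-a(t)).$$

## 3 Main Results

### 3.1 The Best Single Test

**Proposition 1** (Best Single Test). *Let $t_\rho>0$ be the unique solution of $\rho\,q(t)=(1-\rho)\,q(-t)$, and let $h_\rho:=\rho\,q(t_\rho)\,[a(t_\rho)+a(-t_\rho)]$. The unique best single test is $(n_\rho,t_\rho)$, where*
$$n_\rho=\Big(\frac{\sigma h_\rho}{2c}\Big)^{2/3}.$$
*Its maximum regret is $V_1(\rho)=3cn_\rho$. The threshold $t_\rho$ falls from $\infty$ to $0$ as $\rho$ rises from $0$ to $1/2$.*

Nature's unique best reply to this test is the prior $G_\rho$ that puts probability $\rho$ on $\sigma a(t_\rho)/\sqrt{n_\rho}$ and the rest on $-\sigma a(-t_\rho)/\sqrt{n_\rho}$.

### 3.2 The Critical Success Rate

**Proposition 2** (Critical Success Rate). *A minimax strategy and a least favorable prior exist. The equation*
$$\frac{M(t-a(t))-M(t+a(-t))}{a(t)+a(-t)}=\frac12\tag{1}$$
*has a unique positive root $t^*\approx1.107$. Define*
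$$\rho^*:=\frac{q(-t^*)}{q(t^*)+q(-t^*)}\approx0.104.$$
*If $\rho\ge\rho^*$, then $(n_\rho,t_\rho)$ is the unique minimax strategy and $G_\rho$ is the unique least favorable prior. If $\rho<\rho^*$, then $V(\rho)<V_1(\rho)$.*

Equation (1) says that, under $G_\rho$, the average product of data equals its marginal product. Below $\rho^*$, a firm that believed $G_\rho$ would rather skip the test. A minimax firm cannot skip it, even occasionally, because an untested idea may be arbitrarily good. The next result describes what it does instead.

### 3.3 Fat Tails as the Worst Case

**Proposition 3** (Fat Tails). *Let $\rho<\rho^*$. Let $\mu$ be any minimax strategy and $G$ any least favorable prior.*

1. *The sample sizes used by $\mu$ form an infinite sequence $n_1>n_2>\cdots$, with $n_j\to0$ and $n_{j+1}/n_j\to1$.*
2. *The prior $G$ has a finite negative mean, and its support is bounded below. Its production function satisfies $f(n)\le cn$ for all $n$, with equality at every $n_j$.*
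3. *As $x\to\infty$,*
$$\mathbb P_G(\Delta>x)\sim\frac{8c\sigma^2}{3}\cdot\frac{\log x}{x^3}.$$

The intuition is as follows. The firm saves money by occasionally running a small test. Nature replies with rare ideas that are valuable but that this test is likely to miss. Testing at that scale is again worth economizing on, so the firm adds a still smaller test, and so on. In equilibrium all of these tests break even. The production function must then be nearly linear at zero, which requires a cubic tail. Neither the exponent nor the constant depends on $\rho$.

The main step of the proof is lemma 1 in the appendix. It shows that an equilibrium lottery with a smallest test contains no other test, so this process cannot stop once it has started.

### 3.4 Conventional Significance Levels

Say that a strategy *improves on* a test if it has strictly smaller values of all three of $A$, $B$ and $\mathbb E[n]$.

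**Proposition 4** (Gains from Randomization).

1. *A test $(n,t)$ with $n>0$ and $0\le t<\infty$ can be improved on if and only if $t>t^*$. Equivalently, its one-sided significance level is below $\Phi(-t^*)\approx0.134$.*
2. *As $\rho\to0$, $V(\rho)/V_1(\rho)\to3^{-1/3}\approx0.69$.*

At a given sample size, Tetenov (2012) rationalizes the 5% test by a strong enough aversion to losses from wrong adoptions. Part 1 shows that no weighting of the two worst-case losses rationalizes it once the sample size can be random.

### 3.5 Many Ideas and No Prior Information

Now let the firm have $I$ ideas with arbitrary qualities $(\delta_1,\dots,\delta_I)\in\mathbb R^I$ and independent signals. It can adopt at most $m$ of them. It chooses all sample sizes in advance, possibly at random, and may use all signals in deciding what to adopt. Regret is the value of the best feasible set, minus the expected value of the adopted set, plus the expected cost of data.

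**Proposition 5** (Limited Capacity). *Let $I\to\infty$ with $m/I\to\rho\in(0,1/2)$. Minimax regret per idea converges to $V(\rho)$. If all ideas must receive the same nonrandom sample size, it converges to $V_1(\rho)$. Hence equal sample sizes are asymptotically minimax if and only if $\rho\ge\rho^*$.*

The firm can approach $V(\rho)$ by drawing a test $(n_i,t_i)$ independently for each idea from a nearly optimal lottery. It gives idea $i$ the score $\hat\Delta_i-t_i\sigma/\sqrt{n_i}$ and adopts the ideas with the highest positive scores, up to capacity.

## 4 Illustrative Numerical Example

We take $\sigma=30$ and $c=0.001$, one of AMOV's specifications, with quality measured in percent of revenue. Table 1 reports the solution in the range where a single test is minimax. The first column is AMOV's solution.

*Table 1: Minimax strategies and least favorable priors.*

| Bound $\rho$ on the success rate | 0.5 | 0.3 | 0.2 | $\rho^*$ |
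|---|---|---|---|---|
| Threshold t-statistic | 0 | 0.45 | 0.73 | 1.11 |
| One-sided significance level | 0.50 | 0.33 | 0.23 | 0.13 |
| Sample size | 187 | 172 | 150 | 115 |
| Good quality in $G_\rho$ | 1.65 | 2.07 | 2.48 | 3.31 |
| Bad quality in $G_\rho$ | −1.65 | −1.44 | −1.38 | −1.38 |
| Minimax regret | 0.56 | 0.51 | 0.45 | 0.34 |

As good ideas become rarer, the test becomes smaller and stricter. The 5% test is the best single test at $\rho\approx0.03$, well inside the range where no single test is minimax. Throughout that range, the least favorable tail is asymptotic to $2.4\log x/x^3$.

Two qualifications are in order. The gain from randomizing vanishes as $\rho$ approaches $\rho^*$, so the transition is abrupt in the form of the solution but not in its value. Also, the infinite sequence of sizes relies on treating $n$ as a real number, as AMOV do.

## 5 Conclusion

A bound on the success rate connects the minimax and the fat-tailed analyses of A/B testing. Above $\rho^*$, the worst case has two points and one test size is optimal. Below $\rho^*$, the worst case has tail coefficient 3 and the firm mixes large tests with arbitrarily small ones. We have not found a closed form for the individual sizes and probabilities below $\rho^*$, and our results do not cover experiments that are stopped in response to the data.

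## A Proofs

We set $\sigma=1$. The general case follows by replacing $n$ with $n/\sigma^2$ and $c$ with $c\sigma^2$. We write $k=\sqrt n$. The loss $\ell_{n,t}(\delta)$ of a test is $\delta\Phi(t-k\delta)$ for $\delta>0$ and $|\delta|\Phi(k\delta-t)$ for $\delta<0$. *Reflection* means the symmetry $(\delta,t)\mapsto(-\delta,-t)$.

The maximum regret of $\mu$ is at least
$$U_\rho(\mu):=\rho A(\mu)+(1-\rho)B(\mu)+c\,\mathbb E_\mu[n],$$
with equality if $A\ge B$. A strategy that ignores the data with positive probability has $U_\rho=\infty$.

### A.1 Proof of Proposition 1

Put $u=t-a(t)$. Then $a=M(-u)$ and $t=u+M(-u)$, so $u$ is an increasing bijection of $t$ and
$$a'(t)=\frac{D(-u)}{1+D(-u)}\in(0,1).\tag{2}$$
In particular, $a$ is convex, and $q=\Phi(u)$ increases strictly from 0 to 1.

By the envelope theorem, $(aq)'=q$. A single test has
$$U_\rho=\frac{\rho\,a(t)q(t)+(1-\rho)\,a(-t)q(-t)}{\sqrt n}+cn.$$
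The numerator is strictly convex in $t$ and is minimized at $t_\rho$, where it equals $h_\rho$. Minimizing over $n$ gives $n_\rho$ and the value $3cn_\rho$. The claims about $t_\rho$ follow from the monotonicity of $q$. Since $t_\rho>0$, this test has $A>B$, so $U_\rho$ is its maximum regret. □

### A.2 Proof of Proposition 2

**Part 1: Existence.** Let nature put probability exactly $\rho$ on the positive side and choose the two conditional laws of $|\Delta|$ on $[0,\infty]$. Each $\ell_{n,t}$ with $n>0$ and $t\in\mathbb R$ is continuous and vanishes at $0$ and $\pm\infty$. Nature's strategy set is compact and convex. By the minimax theorem (Fan, 1953), nature has an optimal strategy, and its value is the infimum of $U_\rho$ over finitely supported lotteries. This is therefore also the infimum over all lotteries.

Tests that ignore the data do not lower nature's value. They are approximated by letting $t\to\pm\infty$ and then $n\to0$.

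The infimum is attained. For every $x>0$, evaluating the loss at $\pm x$ gives
$$\mu(|t|\ge x\sqrt n)\le\frac{2(A+B)}{x},\qquad\mu(n\le x^{-2})\le\frac{A+B}{x\,\Phi(-1)}.$$
Since $\mathbb E[n]$ is also bounded along a minimizing sequence, the sequence is tight on $(0,\infty)\times\mathbb R$. The function $U_\rho$ is lower semicontinuous, so a minimizer exists.

Every minimizer has $A>B$. Otherwise $\min U_\rho\ge\min U_{1/2}$. By AMOV's proposition 5, $\min U_{1/2}$ is attained by a single test with $t=0$. That test has $A=B$, so it would also minimize $U_\rho$, which contradicts $t_\rho>0$.

It follows that $V(\rho)=\min U_\rho$. This function is concave in $\rho$, hence continuous. Any minimax $\mu$ and least favorable $G$ form a saddle point:

- $\mu$ is concentrated on tests that minimize average regret against $G$.
- $\mathbb P_G(\Delta>0)=\rho$, and each positive (negative) point in the support of $G$ maximizes $\ell_\mu$ over the positive (negative) half-line.

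Since $A,B>0$, an optimal strategy of nature puts no mass at $0$ or $\pm\infty$.

**Part 2: First-order conditions.** Let $G$ have mass on both sides of zero. The best threshold $t$ at size $n=k^2$ is the unique root of
$$\int\delta\,\phi(t-k\delta)\,dG=0.\tag{3}$$
With this threshold, the envelope theorem gives the marginal product formula of Azevedo et al. (2020):
$$-r'(n)=\frac{J(k)}{2k},\qquad J(k):=\int\delta^2\phi(t-k\delta)\,dG.\tag{4}$$
These integrals are analytic in $(k,t)$ for $k>0$. By the implicit function theorem, $t$, $J$ and $r$ are analytic in $n>0$.

If $n\to0$ and $t\to\tau\in[-\infty,\infty]$ along a sequence, Fatou's lemma gives
$$\liminf r(n)\ge\Phi(\tau)\,\mathbb E\Delta^++\Phi(-\tau)\,\mathbb E\Delta^-.\tag{5}$$
Since $r(n)\le r(0)$, it follows that $r(n)\to r(0)$.

Let $\nu_k$ be the probability measure $\delta^2\phi(t-k\delta)\,dG/J(k)$, and let
$$P_t(z):=\frac{M(t-z)-M(t)}{z}=\int_0^1D(t-sz)\,ds.$$
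Suppose $\mathbb E\Delta^+<\infty$. Subtracting $M(t)$ times (3), we get
$$\mathbb E\Delta^+-r(n)=\int\delta\,\Phi(k\delta-t)\,dG=k\int\delta^2\phi(t-k\delta)P_t(k\delta)\,dG.\tag{6}$$

Call a size *optimal* if it minimizes $r(n)+cn$ over $n\ge0$. At a positive optimal size, the first-order condition and the comparison with $n=0$ give
$$J(k)=2ck,\qquad\mathbb E_{\nu_k}[P_t(k\Delta)]\ge\tfrac12.\tag{7}$$
The equality in (7) does not need $\mathbb E\Delta^+<\infty$.

At a saddle point, nature's first-order condition at a support point $\delta>0$ is
$$\int\Phi(t-k\delta)\,[1-\chi_{k,t}(\delta)]\,d\mu=0,\qquad\chi_{k,t}(\delta):=\frac{k\delta}{M(k\delta-t)}.\tag{8}$$
Note that $\chi_{k,t}(\delta)\le1$ if and only if $k\delta\le a(t)$.

**Part 3: The critical rate.** Because $G_\rho$ is nature's unique best reply to $(n_\rho,t_\rho)$, that test is minimax if and only if it is optimal against $G_\rho$. The definitions of $t_\rho$ and $n_\rho$ give (3) and $f'(n_\rho)=c$.

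Let $d$ be the distance between the two atoms of $G_\rho$, and let $\Lambda=\log(\mathbb E\Delta^-/\mathbb E\Delta^+)$. Solving (3) gives
$$f'(k^2)=\frac{d\,\mathbb E\Delta^+}{2k}\,\phi\Big(\frac{\Lambda}{kd}-\frac{kd}{2}\Big).$$
This is strictly log-concave in $\log k$, so $f'$ is single-peaked. If $f(n_\rho)\ge cn_\rho$, then $n_\rho$ lies beyond the peak and is the only positive optimal size. If $f(n_\rho)<cn_\rho$, it is not optimal.

Write $t=t_\rho$. By (2), $|t-a(t)|<t+a(-t)$, and then (3) implies $\mathbb E\Delta^+<\mathbb E\Delta^-$. By (6), $f(n_\rho)/(2cn_\rho)$ equals the left side of (1).

That expression is the average of $D$ over $[t-a(t),\,t+a(-t)]$. Both endpoints increase to infinity with $t$, so the average decreases strictly to zero. At $t=0$ it is at least $D(0)=1$, by convexity. Hence (1) has a unique positive root, and $f(n_\rho)\ge cn_\rho$ if and only if $t_\rho\le t^*$, that is, $\rho\ge\rho^*$. The uniqueness claims follow from the saddle point conditions. □

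### A.3 Proof of Proposition 3

**Lemma 1.** *If $(\mu,G)$ is a saddle point and the sizes in the support of $\mu$ are bounded away from zero, then $\mu$ is a single test.*

*Proof.* Rescale quality, sizes and cost so that the smallest size in the support is 1. All sizes in the support are optimal, hence at most $V/c$. The tests used therefore form a compact set, and $\ell_\mu(\delta)\to0$ as $|\delta|\to\infty$. Thus $G$ has compact support.

Let $\tau$ be the threshold at size 1. The rest of the argument does not involve $\rho$, so by reflection we may assume $\tau\ge0$. We show that no size above 1 is optimal.

For each $k$, let $Z=k\Delta$ have mean $\bar z$ and variance $v$ under $\nu_k$, and put $y=t-\bar z/2$. Dots denote derivatives with respect to $\log k$. Differentiating (3) gives $\dot t=\bar z-t$. The derivative of $\log\phi(t-k\delta)$ is then $t(t-\bar z)-Z(Z-\bar z)$. Consequently $\dot{\bar z}=\bar z-\mathbb E_{\nu_k}[Z(Z-\bar z)^2]$, and
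$$\frac{\dot J}{J}=t(t-\bar z)-v\le y^2-v,\qquad\dot y=-y+\tfrac12\mathbb E_{\nu_k}[Z(Z-\bar z)^2].\tag{9}$$

*Step 1: the support of $G$ lies in $[-a(-\tau),a(\tau)]$.* Let $\bar\delta$ be the largest support point. By (8), $\chi_{k,t}(\bar\delta)\le1$ for some $k\ge1$. Put $w=k\bar\delta-t$. Then $\dot w=k\bar\delta-\bar z+t\ge t$, so
$$\frac{d\log\chi_{k,t}(\bar\delta)}{d\log k}\ge1+t\,\frac{D(w)}{M(w)}.$$
This is positive if $t\ge0$. If $t<0$, then $w>|t|$. The standard bound $M(w)>w/(1+w^2)$ gives $D(w)/M(w)<1/w$, so the expression is again positive.

Therefore $\chi_{1,\tau}(\bar\delta)\le1$, which means $\bar\delta\le a(\tau)$. The lower bound follows by reflection.

*Step 2: $|y|<0.86$ at $k=1$.* We use the following values, each accurate to within $0.001$. They can be checked from a normal table and the equation $a=M(a-t)$.

| $t$ | 0 | 0.85 | 1.10 | 1.38 |
|---|---|---|---|---|
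| $a(t)$ | 0.752 | 1.065 | 1.179 | 1.318 |
| $a(-t)$ | 0.752 | 0.541 | 0.495 | 0.450 |

To the same accuracy, $P_{1.38}(a(1.38))=0.493$ and $D(1.06)=0.326$.

Since $P_\tau$ is increasing, (7) and step 1 give $P_\tau(a(\tau))\ge1/2$. By (2), $P_t(a(t))$ decreases in $t$, so $\tau<1.38$. By convexity, $a(t)+a(-t)$ increases for $t\ge0$. Hence the support of $G$ lies in $[-1.32,1.32]$ and has diameter at most $1.77$.

The integral formula for $M$ gives
$$P_\tau(z)=\int_0^\infty s\,e^{-(\tau-z/2)s-s^2/2}\,\frac{\sinh(zs/2)}{zs/2}\,ds.$$
We bound the last factor using $\sinh x/x\le e^{x^2/6}$. Hoeffding's lemma gives $\mathbb E_{\nu_1}e^{s(Z-\bar z)/2}\le e^{1.77^2s^2/32}$. Since $1-1.32^2/12-1.77^2/16>0.81^2$, (7) implies
$$\frac12\le\int_0^\infty s\,e^{-ys-0.81^2s^2/2}\,ds=\frac{D(y/0.81)}{0.81^2}.$$
Thus $D(y/0.81)>0.328>D(1.06)$, and $y<0.86$. Also $y=\tau-\bar z/2\ge-0.66$.

*Step 3: every optimal size has $k<2.7$.* Let $\xi=\tau-\Delta$. By (7), an optimal $k$ satisfies
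$$k=\frac{J(k)}{J(1)}\le\frac{\phi(0)\int\delta^2\,dG}{J(1)}=\mathbb E_{\nu_1}e^{\xi^2/2}.$$
Here $\xi\in[\tau-a(\tau),\,\tau+a(-\tau)]$, and both endpoints increase in $\tau$. Moreover, $\mathbb E_{\nu_1}\xi=2y-\tau<1.72-\tau$.

If $\tau\le0.85$, then $|\xi|\le1.4$ and $k\le e^{0.98}<2.7$. In the other two cases, we bound the convex function $e^{\xi^2/2}$ by its chord.

- If $0.85\le\tau\le1.1$, then $\xi\in[-0.22,1.6]$ and $\mathbb E\xi\le0.87$. This gives $k<2.57$.
- If $1.1\le\tau\le1.38$, then $\xi\in[-0.08,1.84]$ and $\mathbb E\xi\le0.62$. This gives $k<2.63$.

*Step 4: no $k\in(1,2.7)$ is optimal.* At size $\kappa^2$, we have $|Z|\le1.32\kappa$ and $v\le1.77^2\kappa^2/4$. For $\kappa\ge1$, define
$$Y(\kappa):=1+0.66\int_1^\kappa x\,v(x)\,dx\le0.87+0.13\kappa^4.$$
The second equation in (9) gives $|d(\kappa y)/d\kappa|\le Y'(\kappa)$. By step 2, $\kappa|y|\le Y$. The first equation in (9) and an integration by parts now give
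$$\log\frac{J(k)}{J(1)}\le\int_1^k\Big(\frac{Y^2}{\kappa^2}-v\Big)\frac{d\kappa}{\kappa}=\frac{1-k^{-2}}{2}+\int_1^k\Big[0.66\,Y\Big(1-\frac{\kappa^2}{k^2}\Big)-1\Big]v\,\frac{d\kappa}{\kappa}.$$

With $s=\kappa^2/k^2$, we have
$$Y(1-s)\le(0.87+6.91s^2)(1-s)<1.5.$$
For the last inequality, use $s^2(1-s)\le s/4$ when $s\le1/2$, and $s^2(1-s)\le4/27$ otherwise. The bracket in the integral is therefore negative, and
$$\log\frac{J(k)}{J(1)}\le\frac{1-k^{-2}}{2}<\log k.$$
This rules out the condition $J(k)=kJ(1)$ for optimality. □

We now prove the proposition. Let $\rho<\rho^*$ and write $V=V(\rho)$.

**Part 1: Infinitely many sizes.** By proposition 2 and lemma 1, the sizes used by $\mu$ accumulate at zero. Each satisfies $r(n)+cn=V$, so $r(0)=V$. Hence $f(n)\le cn$ for all $n$, with equality at the sizes used.

The function $f(n)-cn$ is analytic on $(0,\infty)$ and negative for $n>V/c$, so its positive zeros are isolated. The sizes therefore form a sequence $n_j\downarrow0$. Denote their square roots, thresholds and probabilities by $k_j$, $t_j$ and $\mu_j$.

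We cannot have $\mathbb E\Delta^+=\mathbb E\Delta^-=V$. In that case, the threshold $0$ would give
$$f(n)\ge\int\delta\,[\Phi(k\delta)-\tfrac12]\,dG,$$
which is at least a positive multiple of $\sqrt n$ for small $n$. So exactly one of $\mathbb E\Delta^+$ and $\mathbb E\Delta^-$ equals $V$, and the other is larger. By (5), $t_j\to+\infty$ in the first case and $t_j\to-\infty$ in the second.

**Part 2: The mean is negative.** Let $C_+$ be the set of $\rho\in(0,\rho^*]$ at which some least favorable prior has $\mathbb E\Delta^+\le V(\rho)$. Define $C_-$ in the same way using $\Delta^-$. By part 3 of A.2, $\rho^*\in C_+\setminus C_-$. By part 1, the two sets cover $(0,\rho^*]$. They are disjoint, because a given minimax strategy is optimal against every least favorable prior, and its thresholds cannot tend to both $+\infty$ and $-\infty$.

Both sets are closed in $(0,\rho^*]$. To see this, let $\rho_l\to\rho>0$ and take a weak limit of the corresponding priors on the compactified half-lines. By continuity of $V$ and of each $\ell_{n,t}$, the limit holds every test to average regret at least $V(\rho)$. It is thus least favorable. The moment inequality passes to the limit by lower semicontinuity.

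An interval is connected, so $C_-$ is empty. Therefore $\mathbb E\Delta^+=V<\mathbb E\Delta^-$ and $t_j\to+\infty$.

**Part 3: Thresholds and the left tail.** We claim that
$$t_j^2\ge(2-o(1))\log(1/n_j).\tag{10}$$
It suffices to consider a subsequence with $t_j^2\le2\log(1/n_j)$, along which $t_jk_j\to0$. Dividing (3) by $\phi(t_j)$ gives
$$\int\delta\,e^{t_jk_j\delta-k_j^2\delta^2/2}\,dG=0.$$

The integral over $\delta\le1/(t_jk_j)$ has limit superior at most $\mathbb E\Delta^+-\mathbb E\Delta^-<0$. This follows from dominated convergence on the positive side and Fatou's lemma on the negative side. The remaining integral is at most
$$\frac{t_jk_jJ(k_j)}{\phi(t_j)}=\frac{2c\,t_jn_j}{\phi(t_j)}.$$
Hence $\phi(t_j)=O(t_jn_j)$, which proves (10).

For large $j$ and all $x>0$, the loss of test $j$ at quality $-x$ is at most $x\,e^{-t_j^2/2-n_jx^2/2}$. By (10), this is bounded uniformly in $j$ and $x$. Dominated convergence gives $\ell_\mu(-x)\to0$ as $x\to\infty$. So the support of $G$ is bounded below, which completes the proof of statement 2.

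**Part 4: Two bounds on the right tail.** Define
$$T(x):=\mathbb E[\Delta\,1\{\Delta>x\}],\qquad X(n):=\sqrt{2\log(1/n)/n}.$$
The function $X$ is decreasing on $(0,1)$, and $4\log X(n)/X(n)^2\sim n$ as $n\to0$.

Fix $\eta>0$ and consider the test with $t=2\sqrt{\log x}$ and $k=(1+\eta)t/x$. Then
$$ck^2\ge f(k^2)\ge T(x)\,\Phi(\eta t)-\Phi(-t)\,\mathbb E\Delta^-.$$
The last term is $O(x^{-2})$, and $\eta$ is arbitrary. Therefore
$$T(x)\le(4c+o(1))\frac{\log x}{x^2}.\tag{11}$$

For a lower bound, take $0<u<t_j$. At size $n_j$, the right side of (6) equals $cn_j$. On $\delta\le(t_j-u)/k_j$ we have $P_{t_j}(k_j\delta)\le D(u)$, so this region contributes at most $D(u)k_jJ(k_j)=2D(u)cn_j$. Elsewhere the integrand, including the factor $k_j$, is at most $\delta$. Hence
$$T\Big(\frac{t_j-u}{k_j}\Big)\ge(1-2D(u))\,cn_j.\tag{12}$$

**Part 5: Consecutive sizes have ratio tending to one.** Suppose that $n_{j+1}\le\lambda n_j$ for some $\lambda<1$ and infinitely many $j$. All limits in this part are along those $j$. Choose $\theta\in(0,1)$ and $u>0$ such that $\lambda\theta^{-4}<1-2D(u)$. Put
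$$x_j:=\max_{i\le j}\frac{t_i-u}{k_i},\qquad\pi_j:=\sum_{i>j}\mu_i.$$
For large $j$ we have $x_j>0$. Applying (12) at the maximizing index, and then (11), gives
$$T(x_j)\ge(1-2D(u))\,cn_j>T(\theta^2X(n_{j+1})).$$
So $G$ has a support point $\delta$ with $x_j<\delta\le\theta^2X(n_{j+1})$.

Every test $i\le j$ has $k_i\delta-t_i>-u$ and $k_i\delta>t_j-u$. Hence
$$\chi_{k_i,t_i}(\delta)\ge\frac{t_j-u}{M(-u)}\to\infty.$$
By (8), these tests account for a vanishing share of the probability of rejection at $\delta$. That probability is therefore at most $(1+o(1))\pi_j$, and
$$A=\ell_\mu(\delta)\le(\theta^2+o(1))\,X(n_{j+1})\,\pi_j.$$

Now consider the quality $x=\theta X(n_{j+1})$. For $i>j$, we have $t_i-k_ix\ge t_i-\theta\sqrt{2\log(1/n_i)}$. By (10), this tends to infinity uniformly in $i>j$. Therefore
$$A\ge\ell_\mu(x)\ge(\theta-o(1))\,X(n_{j+1})\,\pi_j.$$
Since $\theta>\theta^2$, the two bounds contradict each other. This proves statement 1.

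**Part 6: The exact tail.** Fix $\theta\in(0,1)$ and $u>0$. By (10) and (12),
$$T(\theta X(n_j))\ge(1-2D(u))\,cn_j$$
for large $j$. By part 5, $X(n_{j+1})/X(n_j)\to1$. Since $T$ is monotone,
$$\liminf_{x\to\infty}\frac{x^2T(x)}{\log x}\ge4c\,\theta^2(1-2D(u)).$$
Letting $\theta\to1$ and $u\to\infty$, and using (11), we obtain $T(x)\sim4c\log x/x^2$. Finally,
$$\mathbb P(\Delta>x)=\frac{T(x)}{x}-\int_x^\infty\frac{T(z)}{z^2}\,dz\sim\frac{8c}{3}\cdot\frac{\log x}{x^3}.\qquad\square$$

### A.4 Proof of Proposition 4

**Part 1.** Suppose $0\le t\le t^*$. Then the test minimizes $U_\rho$ for some $\rho\in[\rho^*,1/2]$ and $c>0$, so nothing improves on it.

Conversely, suppose $t>t^*$ and nothing improves on the test. The triples that weakly exceed $(A,B,\mathbb E[n])$ for some strategy form a convex set. By separation, the test minimizes a nonzero, nonnegative combination of the three coordinates. All three weights are positive, since otherwise a change in $n$ or $t$ would lower the combination.

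So the test minimizes $U_\rho$ for some $\rho\in(0,1)$ and $c>0$. The first-order condition in $t$ is $\rho q(t)=(1-\rho)q(-t)$, which forces $\rho<\rho^*$. This contradicts proposition 2.

**Part 2.** Multiplying all sizes by $\lambda$ divides $A$ and $B$ by $\sqrt\lambda$. Optimizing over $\lambda$ turns $U_\rho$ into $3(ch^2/4)^{1/3}$, where
$$h:=[\rho A+(1-\rho)B]\sqrt{\mathbb E[n]}.$$
Let $s=\sqrt{2\log(1/\rho)}$. We show that the smallest $h$ is asymptotic to $\rho s$ for single tests and to $\rho s/\sqrt3$ for lotteries.

For the upper bounds, take $t=s$, with either $k=1$ or $k$ uniform on $(0,1)$. In both cases,
$$A\le\int_0^\infty\Phi(s-z)\,dz\le s+1,\qquad B\le\int_0^\infty\Phi(-s-z)\,dz=o(\rho).$$
The expected sizes are $1$ and $1/3$.

For the lower bounds, normalize $\mathbb E[n]=1$ and suppose $h\le2\rho s$. Then $B\le4\rho s$, and along a subsequence $A/s\to\gamma\le2$. Fix $\eta\in(0,1/2)$. A test with $n\le s^2$ and $t\le(1-\eta)s$ loses at least $\Phi(-(1-\eta)s-1)/s$ at quality $-1/s$. This is of larger order than $\rho s$, so such tests have vanishing probability. Since $\mu(n>s^2)\le s^{-2}$, we have $t>(1-\eta)s$ with probability tending to one.

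For fixed $z>0$, evaluate the loss at quality $(1-2\eta)s/\sqrt z$ and let $\eta\to0$. This gives $\limsup\mu(n\le z)\le\gamma\sqrt z$. For a single test, $z=1$ yields $\gamma\ge1$. For a lottery, Fatou's lemma yields
$$1\ge\int_0^\infty(1-\gamma\sqrt z)^+\,dz=\frac1{3\gamma^2}.$$
Since $h\ge\rho A$, both lower bounds follow. □

### A.5 Proof of Proposition 5

**Part 1: Lower bounds.** Draw the qualities independently from a least favorable prior, which has a finite mean by propositions 2 and 3. The number of positive qualities is $m+o_p(I)$. By uniform integrability, the best feasible set has expected value $I\,\mathbb E\Delta^+-o(I)$.

Removing the capacity limit can only help the firm, and its problem then separates across ideas. Its expected payoff net of costs is thus at most $I(\mathbb E\Delta^+-V(\rho))$. So regret per idea is at least $V(\rho)-o(1)$.

For a common nonrandom size $n>0$, use instead the prior with atoms $a(t_\rho)/\sqrt n$ and $-a(-t_\rho)/\sqrt n$ and weights $\rho$ and $1-\rho$. The same argument bounds regret per idea below by $(h_\rho-o(1))/\sqrt n+cn$, where the $o(1)$ term does not depend on $n$. This is at least $V_1(\rho)-o(1)$. The size $n=0$ has infinite maximum regret.

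**Part 2: Upper bounds.** Fix a finitely supported lottery $\mu$ with $B\le A<\infty$. By A.2 and reflection, such lotteries bring $U_\rho$ arbitrarily close to $V(\rho)$. The test $(n_\rho,t_\rho)$ is also one of them. It therefore suffices to show that the scoring strategy of section 3.5 has regret at most $I\,U_\rho(\mu)+o(I)$, uniformly in the qualities.

The scores are $W_i=\delta_i+\varepsilon_i$. The $\varepsilon_i$ are i.i.d., with a finite mean and a positive continuous density. Append $m+1$ dummy scores equal to zero, and let $H\ge L\ge0$ be the $m$th and $(m+1)$th largest scores.

Let $\theta_i$ be the $m$th largest score other than $W_i$. It is independent of $\varepsilon_i$, and idea $i$ is adopted if and only if $W_i>\theta_i$. Almost surely, $\theta_i=L$ for adopted ideas and $\theta_i=H$ for the others.

Let $S$ be the adopted set and $S^*$ the best feasible set. The value lost is
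$$\sum_{i\in S^*\setminus S}(\delta_i-\theta_i)+\sum_{i\in S\setminus S^*}(\theta_i-\delta_i)+R,\qquad R:=|S^*\setminus S|\,H-|S\setminus S^*|\,L.$$
Conditioning on each $\theta_i$, the two sums have total expectation at most
$$|S^*|A+(I-|S^*|)B\le mA+(I-m)B.$$

It remains to bound $\mathbb E R$. If $H=0$, then $R=0$. Otherwise $|S|=m\ge|S^*|$, and we can pair each $i\in S^*\setminus S$ with a distinct $j\in S\setminus S^*$. Then $R$ is at most $H-L$ times the number of pairs. Since $\delta_j\le\delta_i$, each pair satisfies
$$H-L\le W_j-W_i\le\varepsilon_j-\varepsilon_i.$$

Fix $\eta,C>0$. If $H-L\le\eta$, then $R\le\eta I$. Suppose that $H-L>\eta$. Pairs in which some $|\varepsilon|$ exceeds $C$ contribute at most $2\sum_l|\varepsilon_l|1\{|\varepsilon_l|>C\}$ in total. Each other pair contributes at most $2C$ and has $|\delta_i-L|\le3C$.

There is a $\beta=\beta(\eta,C,\mu)>0$ such that, for every nonrandom $x$, the expected number of scores $W_i$ in $(x,x+\eta)$ is at least $\beta\,\#\{i:|\delta_i-x|\le3C\}$. Let $\Xi$ be the largest deviation, over all intervals, between the number of these scores and its expectation. The Vapnik–Chervonenkis inequality for independent variables gives $\mathbb E\,\Xi=O(\sqrt I)$, uniformly in the qualities.

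The interval $(L,L+\eta)$ contains no score, so $\#\{i:|\delta_i-L|\le3C\}\le\Xi/\beta$. Altogether,
$$\frac{\mathbb E R}{I}\le\eta+2\,\mathbb E\big[|\varepsilon_1|1\{|\varepsilon_1|>C\}\big]+O\Big(\frac{C}{\beta\sqrt I}\Big).$$
Letting $I\to\infty$, and then $\eta\to0$ and $C\to\infty$, completes the proof. □
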